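# The Cheapest Simplex Containing a Point: Time versus Approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $n$ weighted points in $\mathbb{R}^d$, for fixed $d$, we ask how much time is needed to find a simplex that contains a target point and is within a factor $\rho$ of the cheapest one.

We solve the problem exactly in $O(n^{d-1}\log^{d-1}n)$ time. For $1\le k\le d$ and fixed $\varepsilon>0$, we achieve the factor $\max\{2,\frac{d+1}{k+1}\}+\varepsilon$ in $O(n^k\log n)$ expected time. For $d\ge3$ this essentially halves the factor known in near linear time.

We then show that both ends of this trade-off are conditionally optimal up to constants. If $r$SUM requires $n^{\Omega(r)}$ time, then *every* constant factor requires $n^{\Omega(d)}$ time. If $\mathrm{FPT}\neq\mathrm{W[1]}$, then no computable factor $o(d)$ is achievable in $f(d)n^{O(1)}$ time. Analogous results hold for covering $\mathbb{R}^d$ by weighted halfspaces.

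## 1 Introduction

By Carathéodory's theorem, a point in the convex hull of a set $P\subseteq\mathbb{R}^d$ lies in a simplex spanned by at most $d+1$ points of $P$. Dually, an infeasible linear program in $d$ variables has an infeasible subsystem with at most $d+1$ constraints. In fixed dimension, such a certificate can be found in linear time [Meg84]. When the points or constraints have costs, one would like a cheap certificate.

Har-Peled and Lee [HL08] studied both forms of this problem: the cheapest simplex containing a point, and the cheapest cover of $\mathbb{R}^d$ by halfspaces. Brute force takes $O(n^{d+1})$ time. They gave a $(d+1)$-approximation in $O(n\log n)$ time, and a near linear $(1+\varepsilon)$-approximation in the plane. They also reduced $(d-1)$SUM to the simplex problem with a gap of $1+1/(d-1)$. Here $r$SUM asks whether $r$ numbers from a given set, repetitions allowed, add up to zero.

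This leaves all the factors between $1+1/(d-1)$ and $d+1$ unexplored. For all these results say, a factor of $2$ might be achievable in near linear time in every dimension. We ask how the exponent of $n$ depends on the factor.

The following work is related. Knauer *et al.* [KTW11] showed that finding smallest Carathéodory and Helly sets exactly is W[1]-hard with respect to $d$. Amaldi *et al.* [APT03] proved hardness of approximation for smallest infeasible subsystems when the dimension is unbounded.

Our lower bounds are closest to those for $k$-sparse solutions of linear systems. The gap reductions of Li *et al.* [LLL24] increase $k$ polynomially. Bounds of the form $n^{\Omega(k)}$ were proved for every constant factor under Gap-ETH [Man20], and for some constant factor under ETH [GLZ26]. Both hypotheses have since been refuted (see [MIT26]).

The conjectured exponent $\lceil r/2\rceil$ for $r$SUM has also been refuted, for odd $r$ [AV26, CIMY26]. We use only the following statement, which to our knowledge remains open.

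**Weak $r$SUM assumption.** There is a constant $c>0$ such that, for all large $r$, the $r$SUM problem on $N$ integers of $O_r(\log N)$ bits cannot be solved in $O(N^{cr})$ time.

**Our results.** We state them for the simplex problem. Section 2.1 transfers them to halfspaces.

**Exact solution.** In Section 2 we find the cheapest simplex in $O(n^{d-1}\log^{d-1}n)$ time. In the plane, this is faster than the approximation scheme of [HL08].

**Trading time for approximation.** In Section 3 we achieve the factor $\max\{2,(d+1)/(k+1)\}+\varepsilon$ in $O(\varepsilon^{-2}n^k\log n)$ expected time. So an exponent of about $d/\rho$ suffices for the factor $\rho\ge 2$.

**Every constant factor is expensive.** Our main result, in Section 4, reduces $r$SUM to $\rho$-approximation in dimension $O(\rho^8r)$, which is *linear* in $r$. Under the weak $r$SUM assumption, the best exponent is therefore $\Theta(d)$ for every constant $\rho$.

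**Every constant exponent is inaccurate.** In Section 5 we reduce $k$-Clique to distinguishing solutions with $k^3$ points from instances where no $d$ points suffice, for any $d\ge k^3$. Unless $\mathrm{FPT}=\mathrm{W[1]}$, an exponent independent of $d$ thus forces a factor $\Omega(d)$.

Between the two ends our bounds do not match. The conditional lower bounds on the exponent are $\Omega(d/\rho^8)$ and, if $k$-Clique requires $N^{\Omega(k)}$ time, $\Omega((d/\rho)^{1/3})$. We leave open whether $d/\rho$ is the right order throughout.

## 2 Computing the cheapest simplex exactly

### 2.1 Preliminaries

Let $P$ be a multiset of $n$ points in $\mathbb{R}^d$, $d\geq 2$, with weights $w(p)\ge0$. The target is the origin. A subset is **enclosing** if its convex hull contains the origin, and $\mathrm{opt}$ is the least total weight of an enclosing subset (infinite if there is none). Lower dimensional simplices are allowed, and we do not assume general position. An input point at the origin is a solution by itself, so we record and delete such points.

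A **witness** for $S$ is a vector $u$ with $\langle u,p\rangle>0$ for all $p\in S$. A set has a witness exactly when it is not enclosing. In $O(|S|)$ time, linear programming [Meg84] returns either a witness or an enclosing subset of at most $d+1$ points.

Our algorithms use the real RAM, and hidden constants depend on $d$. Our reductions are deterministic and produce integer coordinates of $O(\log n)$ bits. They apply to randomized algorithms whenever the assumptions do.

**Observation 2.1** *The simplex problem in $\mathbb{R}^d$ reduces to covering $\mathbb{R}^d$ by closed halfspaces, which reduces to the simplex problem in $\mathbb{R}^{d+1}$. Both reductions preserve the weights of solutions.*

*Proof:* Map $p$ to the halfspace $\langle p,x\rangle\le0$. The uncovered points are then exactly the witnesses.

Conversely, map the halfspace $\langle a,x\rangle\ge b$ to the point $(a,b)$, and add $(0,\dots,0,1)$ with weight zero. Up to scaling, the witnesses of a set that includes the extra point are the vectors $(-x,1)$ with $x$ uncovered. ■

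So our lower bounds hold unchanged for covers of $\mathbb{R}^d$, and our upper bounds hold with $d+1$ in place of $d$.

### 2.2 The algorithm

Let $S$ be an inclusion-minimal enclosing set. It has a linear dependency with all coefficients positive. Every proper subset of $S$ is linearly independent, since otherwise we could add a multiple of its dependency and eliminate a point.

**Lemma 2.2** *Let $p_0$ be a lightest point. If $P$ is enclosing, some optimal solution is minimal and either has at most $d$ points or contains $p_0$.*

*Proof:* Take an optimal $S$ with the fewest points, and suppose that $|S|=d+1$ and $p_0\notin S$. Then $S$ positively spans $\mathbb{R}^d$, so $-p_0$ lies in the cone of some $d$ points of $S$. Replacing the remaining point by $p_0$ gives an enclosing set of the same size and no larger weight. It is minimal by the choice of $S$. ■

**Lemma 2.3** *Given a linearly independent $U\subseteq P$ with $|U|\le d-1$, one can find in $O(n\log^{d-1}n)$ time the cheapest pair $p,q\notin\operatorname{span}U$ for which $U\cup\{p,q\}$ is enclosing.*

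*Proof:* Extend $U$ to a basis and write $p=(p',p'')$, where $p'$ lists the coordinates along $U$. Scale every point outside $\operatorname{span}U$ by a positive factor so that $\|p''\|_\infty=1$. Then $U\cup\{p,q\}$ is enclosing if and only if $q''=-p''$ and $q'\le-p'$ coordinatewise.

Group the points by their second part, using sorting. Store each group in a range tree with subtree minima. One dominance query per point then finds its cheapest partner. ■

By Lemma 2.2, it suffices to try the sets $U$ with at most $d-2$ points, and those with $d-1$ points that include $p_0$. There are $O(n^{d-2})$ of them, which gives the following.

**Theorem 2.4** *For fixed $d\ge2$, a cheapest enclosing set can be computed in $O(n^{d-1}\log^{d-1}n)$ time.*

Pilz *et al.* [PWW20] obtained the same exponent for *counting* enclosing simplices in general position.

For $d\ge3$, a smaller exponent would improve the classical $O(n^{d-1})$ bound for testing whether $d$ points of a set $Y\subseteq\mathbb{R}^{d-1}$ lie on a hyperplane. That bound is optimal for sidedness queries [ES95]. Indeed, give the vectors $(y,1)$, for $y\in Y$, independent random signs and unit weights. If $Y$ is degenerate, then $\mathrm{opt}\le d$ with probability at least $2^{-d}$. Otherwise $\mathrm{opt}\ge d+1$.

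## 3 Trading time for approximation

The $(d+1)$-approximation of [HL08] minimizes the largest weight used. It does worst when the optimum has one heavy point and $d$ nearly free ones. Trying each heavy point separately takes quadratic time. We show that near linear time suffices if we may use
$$q=\lceil d/2\rceil$$
heavy points in place of one.

### 3.1 Replacing one point by few

The next lemma is a sampling version, in the style of [CS89], of the fact that halfspaces have fractional Helly number about half the dimension. That fact follows from a theorem of Pinchasi [Pin15]. We give a direct proof.

**Lemma 3.1** *There are $\gamma,\delta>0$, depending only on $d$, with the following property. Let $R$ consist of $q$ independent uniform samples from a finite set $H\subseteq\mathbb{R}^d$. With probability at least $\gamma$, every witness $u$ for $R$ satisfies $\langle u,p\rangle\ge0$ for at least $\delta|H|$ points $p\in H$.*

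*Proof:* Put $m=d+1+q$, $\gamma=1/\bigl(2\binom mq\bigr)$ and $\delta=\gamma/(d+1)$. Draw independent samples $p_1,\dots,p_m$. For a $q$-set $I\subseteq[m]$, let $E_I$ be the event that some $u$ has $\langle u,p_i\rangle>0$ for $i\in I$ and $\langle u,p_i\rangle<0$ for $i\notin I$.

These events never all occur. Indeed, the first $d+1$ samples satisfy a relation
$$\sum_{i\in A}c_ip_i=\sum_{i\in B}c_ip_i,$$
where all $c_i>0$, the sets $A,B$ are disjoint and not both empty, and $|A|\le|B|$. Thus $|A|\le q$. Extend $A$ to a $q$-set $I$ using the last $q$ indices. The relation rules out $E_I$. By symmetry, $\Pr[E_I]\le1-2\gamma$ for every $I$.

Let $\pi$ be the probability that the conclusion of the lemma fails. If it fails for the samples indexed by $I$, then some witness for them is negative on more than $(1-\delta)|H|$ points. Therefore
$$\Pr[E_I]\ge\pi(1-\delta)^{d+1}\ge\pi(1-\gamma),$$
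and $\pi\le(1-2\gamma)/(1-\gamma)\le1-\gamma$. ■

**Lemma 3.2** *Given $G,H\subseteq P$, in $O(n\log n)$ expected time one can either find $R\subseteq H$ with $|R|\le q$ and $G\cup R$ enclosing, or correctly report that $G\cup\{p\}$ is enclosing for no $p\in H$.*

*Proof:* While $H$ is nonempty, sample $R$ as above. If $G\cup R$ is enclosing, return $R$. Otherwise compute a witness $u$ for $G\cup R$, and delete from $H$ every $p$ with $\langle u,p\rangle\ge0$. The deletion is safe, because $u+\eta p$ is a witness for $G\cup\{p\}$ for small $\eta>0$.

A round takes $O(n)$ time. By Lemma 3.1, it deletes a $\delta$ fraction of $H$ with probability at least $\gamma$. So the expected number of rounds is $O(\log n)$. ■

### 3.2 Handling the weights

Assume that $P$ is enclosing, and let $P_a$ be the set of points of weight at most $a$. As in [HL08], use binary search to find the least $W$ for which $P_W$ is enclosing. Then $W\le\mathrm{opt}\le(d+1)W$. If $W=0$ we are done. Otherwise put $\Delta=\varepsilon W/(d+1)$.

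The algorithm first tries all sets of at most $k$ points. It then considers every set $T$ of $k-1$ points, and every pair $a,b$ of multiples of $\Delta$ in $[0,(d+1)W+\Delta]$. For each choice it applies Lemma 3.2 with $G=T\cup P_b$ and $H=P_a$. Whenever a set $R$ is returned, it extracts an enclosing subset of $G\cup R$ with at most $d+1$ points. It outputs the cheapest enclosing set seen.

**Theorem 3.3** *Let $1\le k\le d$, $0<\varepsilon\le1$ and $\rho=\max\{2,(d+1)/(k+1)\}$. One can compute an enclosing set of weight at most $(\rho+\varepsilon)\mathrm{opt}$ in $O(\varepsilon^{-2}n^k\log n)$ expected time.*

*Proof:* The time bound follows from Lemma 3.2. Let an optimal solution have weights $w_1\ge w_2\ge\cdots$. If it has at most $k$ points, it is found.

Otherwise, let $T$ be its $k-1$ heaviest points, and obtain $a$ and $b$ by rounding $w_k$ and $w_{k+1}$ up to multiples of $\Delta$. The $k$th point of the optimum lies in $H$ and makes $G$ enclosing. So this choice produces an enclosing set $C\subseteq T\cup R\cup P_b$.

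Give the $i$th point of $T$ rank $i$, the other points of $R$ rank $k$, and the remaining points of $C$ rank $k+1$. A point of rank $j$ weighs at most $w_j+\Delta$.

Let $n_j$ count the points of $C$ of rank at most $j$. We claim that $n_j\le\rho j$. This is clear for $j<k$, and $n_{k+1}\le d+1\le\rho(k+1)$. Finally,
$$n_k\le(k-1)+\frac{d+1}2\le\frac{\rho(k-1)}2+\frac{\rho(k+1)}2=\rho k.$$
Summation by parts now gives
$$w(C)\le\sum_{j=1}^{k}n_j(w_j-w_{j+1})+n_{k+1}w_{k+1}+(d+1)\Delta\le\rho\sum_{j=1}^{k+1}w_j+\varepsilon W,$$
which is at most $(\rho+\varepsilon)\mathrm{opt}$. ■

## 4 Lower bound for every constant factor

### 4.1 From linear systems to points

Both of our reductions build a homogeneous linear system. A **solution** will mean a nonnegative, nonzero solution, and its **size** is its number of nonzero entries. A generic projection turns the columns of the system into points of $\mathbb{R}^d$. We make this standard step explicit.

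**Lemma 4.1** *Fix $c$ and $d$. Consider a homogeneous integer system with $n$ variables, each occurring in at most $c$ equations, whose coefficients and equation indices have $O(\log n)$ bits. In $O(n)$ time one can compute $n$ points of $\mathbb{Z}^d$, with $O(\log n)$-bit coordinates, such that for every $h\le d$, some set of at most $h$ points is enclosing if and only if the system has a solution of size at most $h$.*

*Proof:* It suffices to apply a linear map that is injective on the span of any $d$ columns. Put $m=cd$. First send the unit vector of equation number $a$ to $(1,a,\dots,a^{m-1})$. Any $d$ columns involve at most $m$ equations, so this Vandermonde map is injective on their span.

Let $B\geq1$ bound the absolute values of the resulting entries. Next apply a $d\times m$ matrix $Q$ whose entries are $X^{2^1},X^{2^2},\dots,X^{2^{dm}}$, where $X=d!B^d+2$.

Let $A$ consist of $e\le d$ independent columns after the first step. By the Cauchy–Binet formula, the top $e\times e$ minor of $QA$ is a nonzero multilinear polynomial in the entries of $Q$. Its coefficients are minors of $A$, up to sign. Distinct multilinear monomials become distinct powers of $X$, so this is a nonzero integer polynomial in $X$ with coefficients at most $d!B^d$ in absolute value. By Cauchy's root bound, it does not vanish at our $X$. ■

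### 4.2 Encoding a measure on tuples

Fix integers $r\ge2$ and $\rho\ge1$, and an $r$SUM instance with $N$ numbers. Hidden constants in this section may depend on $r$ and $\rho$. Put
$$J=2\rho,\qquad s=8\rho^2,\qquad M=3s^2,\qquad L=4s^3r,\qquad \kappa=J(L+r).$$

Let $b=\lceil N^{1/r}\rceil$, and let $\mathcal X$ be the set of polynomials in $T$ of degree less than $r$ whose $r$ coefficients lie in $\{1,\dots,b\}$. Then $N\le|\mathcal X|=O(N)$. Fix a map $\varphi$ from $\mathcal X$ onto the input numbers. For $x\in\mathcal X^r$, write $\Phi(x)=\sum_i\varphi(x_i)$. We must decide whether $\Phi$ has a zero.

The difficulty is that a linear system accepts mixtures. Two tuples whose sums have opposite signs can be mixed to have sum zero, at only twice the size of a true solution. We therefore demand that a mixture $\nu$ satisfy
$$\sum_x\nu(x)\,t(x)^j\,\Phi(x)=0\qquad\text{for }0\le j<J,$$
where $t$ is injective. A mixture of at most $J$ tuples can do so only if each of them is a zero of $\Phi$.

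Since $t$ takes about $N^r$ values, we cannot afford a variable for each. Instead, the powers of $t(x)$ will appear as the *values* of the variables.

Encoding choices by short evaluations of codewords is standard in parameterized inapproximability [KLM19, LLL24], and the layout with integer polynomials appears in [Lae26]. Requiring power sums to be low degree polynomials is an idea from the hardness proof for the closest vector problem in [Ope26]. Since our masses are arbitrary reals, we also record derivatives, which stop the masses from changing between evaluation points.

For $\ell\in[L]$, let
$$Z_\ell=\{(x(\ell),x'(\ell))\mid x\in\mathcal X^r\}\subseteq\mathbb{Z}^r\times\mathbb{Z}^r,$$
where $x'$ is the coordinatewise derivative. This is a product of $r$ sets of size $O(b^2)$, so $|Z_\ell|=O(N^2)$.

Consider nonnegative measures $\sigma_1,\dots,\sigma_r$ on $\mathcal X$, and $\mu_\ell$ on $Z_\ell$ for $\ell\in[L]$. For a polynomial $g$ in $r$ variables, let $f_g(T)$ be the unique polynomial of degree less than $2L$ such that, for all $\ell\in[L]$,
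$$f_g(\ell)=\sum_{(z,z')}\mu_\ell(z,z')\,g(z),\qquad f_g'(\ell)=\sum_{(z,z')}\mu_\ell(z,z')\,\langle\nabla g(z),z'\rangle.$$
Its coefficients are linear in $g$, and linear in the masses.

**Definition 4.2** These measures form a **layer** if the following conditions hold.

- **(A)** For all $i$ and $\ell$, the image of $\mu_\ell$ under $(z,z')\mapsto(z_i,z_i')$ equals the image of $\sigma_i$ under $y\mapsto(y(\ell),y'(\ell))$.
- **(B)** For every monomial $g$ of degree at most $M$, we have $\deg f_g\le Mr$.

Any measure $\nu$ on $\mathcal X^r$ induces a layer. By the chain rule, this layer satisfies
$$f_g(T)=\sum_x\nu(x)\,g(x(T))\tag{1}$$
for $\deg g\le M$. The key lemma is a converse for sparse layers.

**Lemma 4.3** *Suppose that a layer has at most $sL/2$ nonzero masses. Then there is a nonnegative measure $\nu$ on $\mathcal X^r$, with $a\le s$ atoms, such that:*

*(i) its marginals are $\sigma_1,\dots,\sigma_r$;*

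*(ii) equation (1) holds whenever $\deg g\le2s$;*

*(iii) the layer has at least $5aL/8$ nonzero masses.*

*Proof:* By (A), all the measures have the same total mass. If it is zero, take $\nu=0$. Otherwise let $S_i$ be the support of $\sigma_i$. Call $\ell$ **sparse** if $\mu_\ell$ has at most $s$ atoms. More than $L/2$ indices are sparse.

*The supports are small.* Two distinct members of $\mathcal X$ agree at fewer than $r$ points. If $S_i$ had $s+1$ members, they would take distinct values at all but $\binom{s+1}2r<L/2$ indices, and hence at a sparse index. This contradicts (A). So $|S_i|\le s$.

*Few coordinates have a well defined joint measure.* Let $I\subseteq[r]$ with $|I|\le3s$. Call $\ell$ **$I$-good** if evaluation at $\ell$ is injective on $S_i$ for every $i\in I$. At most $3s\binom s2r\le3L/8$ indices are not $I$-good.

Let $\ell$ be $I$-good, and let $(z,z')$ be an atom of $\mu_\ell$. By (A) and nonnegativity, for each $i\in I$ there is a unique $x_i\in S_i$ with $(z_i,z_i')=(x_i(\ell),x_i'(\ell))$. Thus $\mu_\ell$ induces a measure $\nu_{I,\ell}$ on $\prod_{i\in I}S_i$. We claim that it does not depend on $\ell$.

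Fix $y\in\prod_{i\in I}S_i$, and expand
$$G(T,z)=\prod_{i\in I}\ \prod_{v\in S_i\setminus\{y_i\}}\bigl(z_i-v(T)\bigr)=\sum_g c_g(T)\,g(z).$$
Here $g$ ranges over monomials of degree at most $M$ in the variables indexed by $I$, and $\deg c_g\le Mr$. Define
$$F(T)=\sum_gc_g(T)f_g(T),\qquad D(T)=G(T,y(T)).$$
By (B), $\deg F\le2Mr$. Also $\deg D\le Mr$, and $D$ is nonzero at every $I$-good index.

At an $I$-good $\ell$, each of these $f_g$ has the same value and derivative as $\sum_x\nu_{I,\ell}(x)g(x(T))$. Hence $F$ has the same value and derivative at $\ell$ as
$$\sum_x\nu_{I,\ell}(x)\,G(T,x(T))=\nu_{I,\ell}(y)\,D(T).$$
The equality holds because $G(T,x(T))$ is identically zero for $x\ne y$.

It follows that $F'D-FD'$ vanishes at every $I$-good index. There are at least $5L/8>3Mr$ of these, so this polynomial is zero, and $F/D$ is constant. Since $\nu_{I,\ell}(y)=F(\ell)/D(\ell)$, the claim follows.

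Write $\nu_I$ for the common measure. Some $I$-good index is sparse, so $\nu_I$ has at most $s$ atoms. If $I'\subseteq I$, then every $I$-good index is $I'$-good, so $\nu_{I'}$ is a marginal of $\nu_I$. By (A), $\nu_{\{i\}}=\sigma_i$.

*Gluing.* Start with $I_0=\emptyset$, and keep adding a coordinate as long as this increases the number of atoms of $\nu_{I_0}$. The process stops with $|I_0|\le s-1$ and with $a\le s$ atoms. For every $i$, each atom of $\nu_{I_0}$ now extends to exactly one atom of $\nu_{I_0\cup\{i\}}$. Making all these extensions, and keeping the masses, defines a measure $\nu$ on $\mathcal X^r$ with $a$ atoms.

If $|I|\le2s$, then every atom of $\nu_{I_0\cup I}$ agrees with these unique extensions. So $\nu_{I_0\cup I}$, and hence $\nu_I$, is a marginal of $\nu$. This gives (i).

A monomial $g$ of degree at most $2s$ involves a set $I$ of at most $2s$ variables. The two sides of (1) have degree at most $Mr$ and agree at all $I$-good indices, which gives (ii). Finally, $\mu_\ell$ has at least $a$ atoms at every $I_0$-good index, which gives (iii). ■

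### 4.3 Linking the layers

The variables of our system are the masses of $J$ layers, indexed by a superscript $j=0,\dots,J-1$. Put $\beta=b+1$, and define
$$\tau(z)=\sum_{i=1}^r\beta^{r(i-1)}z_i,\qquad t(x)=\tau(x(\beta)).$$
The base $\beta$ digits of $t(x)$ are the coefficients of $x_1,\dots,x_r$, so $t$ is positive and injective on $\mathcal X^r$. In addition to (A) and (B) for each layer, we impose the following equations.

- **(C)** $f^{\,j+1}_{\tau^m}(\beta)=f^{\,j}_{\tau^{m+1}}(\beta)$, for $0\le j<J-1$ and $0\le m<2s$.
- **(D)** $\sum_{i=1}^r\sum_{y\in\mathcal X}\sigma_i^j(y)\varphi(y)=0$, for $0\le j<J$.

All four conditions are homogeneous and linear in the masses. There are $O(N^2)$ variables. Each occurs in $O(1)$ equations of type (A), and there are only $O(1)$ other equations. After clearing the constant denominators that come from interpolation, the coefficients are integers of $O(\log N)$ bits.

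**Lemma 4.4** *If $\Phi$ has a zero, the system has a solution of size $\kappa$. If the system has a solution of size at most $\rho\kappa$, then $\Phi$ has a zero.*

*Proof:* Suppose that $\Phi(x)=0$. Let layer $j$ be induced by a single atom of mass $t(x)^j$ at $x$. By (1), both sides of (C) equal $t(x)^{j+m+1}$. The left side of (D) is $t(x)^j\Phi(x)=0$. The size is $J(L+r)=\kappa$.

Conversely, take a solution of size at most $\rho\kappa\le2\rho JL=sL/2$. Lemma 4.3 applies to every layer, and gives measures $\nu_0,\dots,\nu_{J-1}$. By (C) and part (ii),
$$\sum_x\bigl(\nu_{j+1}(x)-t(x)\nu_j(x)\bigr)\,t(x)^m=0\qquad\text{for }0\le m<2s.$$
At most $2s$ tuples contribute, and they have distinct values of $t$. Since Vandermonde matrices are invertible, $\nu_{j+1}=t\,\nu_j$. So $\nu_j=t^j\nu_0$, and all these measures have the same $a$ atoms. The solution is nonzero, so $a\ge1$.

By part (iii), $5aLJ/8\le\rho J(L+r)$. As $r\le L/4$, this gives $a\le2\rho=J$. By (D) and part (i),
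$$\sum_x\nu_0(x)\,\Phi(x)\,t(x)^j=0\qquad\text{for }0\le j<J.$$
Using the Vandermonde matrix again, $\Phi(x)=0$ for every atom $x$ of $\nu_0$. ■

We have $\rho\kappa=2\rho^2(2048\rho^6+1)r\le4098\rho^8r$. For any $d\ge\rho\kappa$, apply Lemma 4.1 and use unit weights. Then $\mathrm{opt}\le\kappa$ if the $r$SUM instance has a solution, and $\mathrm{opt}>\rho\kappa$ otherwise. This proves the main result.

**Theorem 4.5** *Let $r\ge2$, $\rho\ge1$ and $d\ge4098\rho^8r$ be fixed integers. Then $r$SUM on $N$ integers of $O(\log N)$ bits reduces, in $O(N^2)$ time, to $\rho$-approximating the cheapest enclosing set of $O(N^2)$ unit weight points in $\mathbb{R}^d$.*

*Under the weak $r$SUM assumption, a $\rho$-approximation in $\mathbb{R}^d$ therefore requires $n^{\Omega(d/\rho^8)}$ time.*

## 5 Lower bound for factors linear in the dimension

In Section 4, the size of a true solution grows with the gap. We now make it independent of the gap, at the price of a cubic dependence on the parameter.

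### 5.1 Hash functions with few collisions

We need a lossless expander for sets of bounded size. The construction is a dimension count, in the spirit of the random algebraic method [Buk15].

**Lemma 5.1** *Given $k$, $L$ and $d$, one can compute an integer $p_0$ and integer polynomials $h_1,\dots,h_L$ in $k$ variables with the following property. For every prime $p>p_0$ and every $S\subseteq\mathbb{F}_p^k$ with $|S|\le d$,*
$$\sum_{\ell=1}^L\bigl(|S|-|h_\ell(S)|\bigr)\le k|S|.$$

*Proof:* A **pattern** consists of a number $m\le d$ and partitions $\pi_1,\dots,\pi_L$ of $[m]$ with $c=\sum_\ell(m-|\pi_\ell|)>km$. A tuple $h$ **realizes** it if there are distinct points $u_1,\dots,u_m$ such that $h_\ell(u_a)=h_\ell(u_b)$ whenever $a$ and $b$ share a part of $\pi_\ell$. Any set violating the lemma yields a realized pattern.

Let $\mathcal A$ be the space of $L$-tuples of complex polynomials of degree at most $d$. Such polynomials take arbitrary values on $m$ distinct points. For fixed points, the equalities therefore define a subspace of $\mathcal A$ of codimension $c$. Hence the tuples realizing the pattern over $\mathbb{C}$ form a constructible set of dimension at most $km+\dim\mathcal A-c<\dim\mathcal A$. There are finitely many patterns, so some integer tuple $h$ realizes none over $\mathbb{C}$.

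Realizability is the solvability of a polynomial system, with distinctness expressed by equations $\langle y_{ab},u_a-u_b\rangle-1=0$ in auxiliary variables $y_{ab}$. By the Nullstellensatz, for each pattern some nonzero integer is a combination of the polynomials of this system, with integer polynomials as coefficients.

Enumerate tuples $h$ together with such identities until a complete collection is found. Let $p_0$ be the largest absolute value of the integers obtained. The identities rule out all patterns modulo every prime $p>p_0$. ■

### 5.2 The reduction

Let a simple graph on $N$ vertices be given, and let $k\ge2$ and $d\ge k^3$. Apply Lemma 5.1 with $L=k^2(k-1)+1$. Choose a prime $p>p_0$ with $N\le p^k=O_{k,d}(N)$, and name the vertices by distinct points of $\mathbb{F}_p^k$.

There is a variable $\alpha_{ij}(u,v)$ for all $1\le i<j\le k$ and every ordered pair $(u,v)$ of adjacent vertices. We say that it puts $u$ in position $i$ and $v$ in position $j$. There is also a variable $\mu_\ell(z)$ for all $\ell\in[L]$ and $z\in\mathbb{F}_p^k$. For all $\ell$, all $i<j$, and all $a,b\in\mathbb{F}_p$, we require
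$$\sum_{h_\ell(u)=a,\ h_\ell(v)=b}\alpha_{ij}(u,v)\;=\sum_{z_i=a,\ z_j=b}\mu_\ell(z).\tag{2}$$

The weighted count of collisions in the next proof follows Berinde *et al.* [BGI+08].

**Lemma 5.2** *If the graph has a $k$-clique, then (2) has a solution of size at most $k^3$. If (2) has a solution of size at most $d$, then the graph has a $k$-clique.*

*Proof:* Given a clique $v_1,\dots,v_k$, set all $\alpha_{ij}(v_i,v_j)$ and all $\mu_\ell(h_\ell(v_1),\dots,h_\ell(v_k))$ to $1$, and the other variables to $0$. The size is $\binom k2+L\le k^3$.

Conversely, take a solution of size at most $d$. Summing (2) over $a$ and $b$ shows that all the $\alpha_{ij}$ and $\mu_\ell$ have the same total mass, which we scale to $1$. Let $\lambda_i(u)$ be the sum of the $\alpha$-variables that put $u$ in position $i$. Then $\lambda_i$ has total mass $k-1$ and at most $d$ atoms.

Sort these atoms by decreasing mass. Call an atom **hidden** in position $i$ at $\ell$ if an earlier atom has the same value under $h_\ell$. By Lemma 5.1, for every $m$, the first $m$ atoms are hidden at most $km$ times in total. Summation by parts gives
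$$\sum_{\ell=1}^L\lambda_i(\text{atoms hidden at }\ell)\le k(k-1).$$
Sum this over $i$. Since $L>k^2(k-1)$, there is an $\ell$ at which the hidden mass over all positions is less than $1$. Fix this $\ell$.

Call a positive $\alpha$-variable **clean** if neither of its vertices is hidden in its position. The variables that are not clean have total mass less than $1$. Call $(i,j,a,b)$ **spoiled** if the left side of (2) contains no clean variable. By (2), the vectors $z$ for which some $(i,j,z_i,z_j)$ is spoiled have $\mu_\ell$-mass less than $1$. So there is a $z$ for which none is spoiled.

For each position $i$, exactly one unhidden atom $v_i$ has $h_\ell(v_i)=z_i$. The clean variable of $(i,j,z_i,z_j)$ must therefore be $\alpha_{ij}(v_i,v_j)$. Hence $v_i$ and $v_j$ are adjacent for all $i<j$. ■

**Theorem 5.3** *For $k\ge2$ and $d\ge k^3$, a graph on $N$ vertices can be converted, in $O_{k,d}(N^2)$ time, into $O_{k,d}(N^2)$ unit weight points in $\mathbb{R}^d$. If the graph has a $k$-clique then $\mathrm{opt}\le k^3$, and otherwise $\mathrm{opt}\ge d+1$. Consequently:*

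*(i) Unless $\mathrm{FPT}=\mathrm{W[1]}$, there is no $\rho(d)$-approximation in $f(d)n^{O(1)}$ time, for any computable $f$ and computable $\rho(d)=o(d)$.*

*(ii) If $k$-Clique requires $N^{\Omega(k)}$ time for all large $k$, then a $\rho$-approximation in $\mathbb{R}^d$ requires $n^{\Omega((d/\rho)^{1/3})}$ time.*

*Proof:* Combine Lemmas 5.2 and 4.1. All hidden constants are computable from $k$ and $d$. For (i), given $k$, search for a $d$ with $\rho(d)k^3\le d$. A $\rho(d)$-approximation in this dimension decides $k$-Clique. For (ii), take $k=\lfloor(d/\rho)^{1/3}\rfloor$. ■

**Remark 5.4** Neither lower bound depends on allowing lower dimensional simplices. We add zero weight points, as in [HL08]. Start with an instance in $\mathbb{Z}^d$ in which either $\mathrm{opt}\le\kappa$ or $\mathrm{opt}>h$, where $\kappa\le h\le d$. Lift each point $p$ to $(p,1)$. Add $d+1$ points $(q_i,-1)$ of weight zero, where the $q_i$ span a tiny simplex with the origin in its interior.

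A subset is now enclosing exactly when the hull of its points $p$ meets the hull of its points $-q_i$. By Cramer's rule, a hull of original points that misses the origin is at distance at least $n^{-O(1)}$ from it. Choose the $q_i$ shorter than this.

In the first case, a set of weight at most $\kappa$ has the origin in the interior of its hull, and exactly $d+2$ of its points can be selected to enclose it. In the second case, every enclosing set still has weight more than $h$. Both statements survive all sufficiently small perturbations.
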